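\documentclass[amssymb,amsmath,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Belief Propagation for Determinants on Locally Tree-Like Expanders\\ in a Random Gauge Field}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that regularized Gaussian Belief Propagation (BP) gives $\log|\det H|$ to leading order in
the size of a sparse matrix $H$, once $H$ is placed in a random $U(1)$ gauge field. The
regularization is removed after the large-size limit. The matrix is deterministic and need not be
symmetric, positive or walk-summable. We assume bounded degrees, bounded entries, expansion, and a
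bounded number of cycles of each length. The nonzero off-diagonal entries, and the principal minors
of each fixed size, must be bounded away from zero. The edge phases are independent with bounded
densities, and may be confined to an arbitrarily short fixed arc. The proof rests on a lower bound
for all the small singular values. For locally convergent sequences with entries in a finite set,
the condition on minors can be dropped from the study of eigenvalues, and their distribution
converges to the law predicted by the cavity method. For covers of a fixed graph that satisfy our
assumptions, we give a condition under which the first term of the Chernyak--Chertkov loop series
has the correct exponential order.
\end{abstract}

\maketitle

Belief Propagation (BP) computes partition functions exactly on trees and serves as a linear-time
approximation on graphs with loops. For the determinant, Chernyak and Chertkov \cite{CC} expressed
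the error of this approximation as a finite sum over generalized loops. Their derivation uses
Grassmann integrals, so it needs neither symmetry nor positivity of the matrix. They left open how
accurate the BP term is, and named sparse matrices as the first class to examine.

The walk-summable case \cite{MJW} is well understood. There the error per node decays exponentially
in the girth \cite{JCC}. For a general matrix the situation is different. The BP equations have many
complex solutions \cite{Wat}, and they are unchanged by a rescaling of $H_{ab}$ and $H_{ba}$ that
preserves their product, although the determinant is not. The cavity method for non-Hermitian
matrices \cite{RP,NM} therefore doubles the variables and applies BP to $\det(H^*H+t^2)$. For fixed
$t>0$ this is easily justified on a locally tree-like graph. The difficulty is the passage to $t=0$.
One exponentially small singular value changes the exponential order of the determinant, and no
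local calculation detects it.

The rigorous results known to us overcome this difficulty with a substantial amount of randomness.
Sah, Sahasrabudhe and Sawhney \cite{SSS} found the limiting spectrum of directed Erd\H{o}s--R\'enyi
graphs of constant mean degree, using a random process that adds rows and columns. Han and Song
\cite{HS} treat inhomogeneous matrices with independent entries by a second-moment method based on
lower bounds for permanents. Polynomials in dense Gaussian matrices are treated in
\cite{Han,CKMYZ}. We know of no result of this kind for a fixed graph of bounded degree carrying
prescribed pairs $(H_{ab},H_{ba})$. Such pairs interfere coherently, and the second moment of the
determinant is then no longer a permanent.

In this paper the graph and its entries are fixed, and only the phase of each edge is random. This
gauge field does not enter the BP equations, and it may be as weak as one likes. We show that on
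locally tree-like expanders, under the non-degeneracy conditions stated below, it suffices to make
BP asymptotically exact. The mechanism has two parts. Expansion forces approximate left and right
zero modes to occupy almost the whole graph. Two such modes must then carry a current, and a current
makes a very small singular value unstable under a change of one phase.

Section \ref{sec:setting} introduces the model and states the results. Section \ref{sec:sv}, which
has three Subsections, proves the bound on singular values. Section \ref{sec:det} derives the
consequences for determinants and spectra, and Section \ref{sec:summary} discusses what remains
open. Appendix \ref{app:trig} contains elementary estimates for trigonometric polynomials. Appendices
\ref{app:bp} and \ref{app:scalar} identify the doubled and the scalar BP values on the universal
cover.

\section{Introduction: Gauge Field and Doubled BP Equations}
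\label{sec:setting}

Let $H$ be a complex $N\times N$ matrix. Its graph has nodes $1,\dots,N$ and edge set $E$. Distinct
nodes are adjacent, written $a\sim b$, if $H_{ab}\ne0$ or $H_{ba}\ne0$. A gauge field assigns angles
$\theta_{ab}=-\theta_{ba}$ to the edges, and
\begin{equation}
H^\theta_{ab}=e^{i\theta_{ab}}H_{ab}\quad(a\ne b),\qquad H^\theta_{aa}=H_{aa}.
\end{equation}
Throughout, the angles of different edges are independent, and each has a density bounded by a
constant $D$.

We call a family $\mathcal H$ of square matrices \emph{admissible} if the following conditions hold
with constants common to the whole family.
\begin{itemize}
\item[(A1)] \emph{Sparsity.} Degrees are at most $d$. All entries have modulus at most $K$, and the
nonzero off-diagonal entries have modulus at least $1/K$.
\item[(A2)] \emph{Expansion.} For every set $R$ of nodes, there are at least $h\min(|R|,N-|R|)$
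nonzero entries $H_{ca}$ with $a\in R$ and $c\notin R$. Here $h>0$.
\item[(A3)] \emph{Few short cycles.} For every $\ell$, there are at most $y_\ell<\infty$ cycles of
length at most $\ell$.
\item[(A4)] \emph{No resonances.} For every $m$, all $m\times m$ principal minors have modulus at
least $\mu_m>0$.
\end{itemize}
Condition (A3) holds for any sequence whose girth tends to infinity. No rate of decay is required of
$\mu_m$. If the entries come from a finite set, there are finitely many principal submatrices of each
size. In that case the matrices $H-z$ satisfy (A4) for all $z$ outside a countable set.

For $t>0$, the quantity $\det(H^*H+t^2)$ is a Gaussian Grassmann integral with two pairs of variables
at each node. Its matrix has the $2\times2$ blocks
\begin{equation}
\mathsf H_a=\begin{pmatrix}t&H_{aa}\\-\overline{H_{aa}}&t\end{pmatrix},\qquad
\mathsf H_{ab}=\begin{pmatrix}0&H_{ab}\\-\overline{H_{ba}}&0\end{pmatrix}=-\mathsf H_{ba}^* .
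\end{equation}
The corresponding BP equations and BP partition function are
\begin{eqnarray}
g_{a\to b}&=&\Big(\mathsf H_a+\sum_{c\sim a,\,c\ne b}\mathsf H_{ac}\,g_{c\to a}\,\mathsf H_{ac}^*\Big)^{-1},
\label{bp}\\
Z_t(H)&=&\frac{\prod_a\det\big(\mathsf H_a+\sum_{c\sim a}\mathsf H_{ac}\,g_{c\to a}\,\mathsf H_{ac}^*\big)}
{\prod_{\{a,b\}\in E}\det\big(I+\mathsf H_{ab}\,g_{b\to a}\,\mathsf H_{ab}^*\,g_{a\to b}\big)} .
\label{Zt}
\end{eqnarray}
We use the solution obtained by iterating Eq.~(\ref{bp}) from zero. Appendix \ref{app:bp} shows that
the iteration converges geometrically, at a rate depending only on $t,d,K$, and that $Z_t>0$. Thus
$N^{-1}\log Z_t$ can be computed to any fixed accuracy in $O(N)$ operations. The gauge field
multiplies $\mathsf H_{ab}$ by $e^{i\theta_{ab}}$ and cancels from both equations.

\begin{theorem}\label{thm:det}
Let $\mathcal H$ be admissible and let $p>0$. There is a constant $C$, depending only on $p$, $D$ and
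the constants in (A1)--(A4), such that for every fixed $t\in(0,1/2]$,
\begin{equation}
\PP\left\{\Big|\log|\det H^\theta|^2-\log Z_t(H)\Big|>\frac{CN}{(\log 1/t)^p}\right\}\longrightarrow0
\qquad(N\to\infty),
\end{equation}
uniformly over the $N\times N$ matrices $H\in\mathcal H$.
\end{theorem}

The main work is the following estimate. Write $s_1\le\dots\le s_N$ for the singular values of
$H^\theta$.

\begin{theorem}\label{thm:sv}
Let $\mathcal H$ be admissible and let $0<\alpha<1$. There are constants $\lambda_0,C$ such that, for
$\lambda\ge\lambda_0$,
\begin{equation}
\PP\Big\{s_k\ge e^{-\lambda(N/k)^\alpha}\ \text{ for all }1\le k\le N\Big\}\ge1-Ce^{-\lambda/8}-o(1).
\end{equation}
The term $o(1)$ tends to zero as $N\to\infty$, uniformly in $H\in\mathcal H$ and in $\lambda$.
\end{theorem}

A sequence $H_n$ \emph{converges locally} if the weighted ball of any fixed radius around a uniformly
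chosen node converges in distribution. Under (A1) and (A3), with sizes tending to infinity, the limit
is an operator $H_\infty$ on a random rooted tree.

\begin{corollary}\label{cor:spec}
Let $H_n$ have sizes $N_n\to\infty$ and entries in a fixed finite set. Suppose that the sequence
satisfies (A1)--(A3) and converges locally. Then, for all $z$ outside a countable set,
\begin{equation}
\frac1{N_n}\log|\det(H_n^\theta-z)|\longrightarrow
U(z):=\lim_{t\downarrow0}\lim_{n\to\infty}\frac{\log Z_t(H_n-z)}{2N_n}
\end{equation}
in probability. The empirical eigenvalue distribution of $H_n^\theta$ converges weakly in probability
to $(2\pi)^{-1}\nabla^2U$, which is the Brown measure of $H_\infty$.
\end{corollary}

Our last result concerns the scalar equations of \cite{CC}. A \emph{scalar solution} consists of
nonzero numbers $m_{a\to b}$ with
\begin{equation}
m_{a\to b}^{-1}=H_{aa}-\sum_{c\sim a,\,c\ne b}H_{ac}H_{ca}m_{c\to a},\qquad
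u_{ab}:=H_{ab}H_{ba}m_{a\to b}m_{b\to a}\ne1 .
\label{scalar}
\end{equation}
In the notation of \cite{CC}, $\gamma_{ab}^{-1}=-H_{ab}H_{ba}m_{a\to b}$. The first term of the loop
series is
\begin{equation}
Z_{\rm BP}(H)=\prod_a m_a^{-1}\prod_{\{a,b\}\in E}(1-u_{ab})^{-1},\qquad
m_a^{-1}=H_{aa}-\sum_{c\sim a}H_{ac}H_{ca}m_{c\to a}.
\end{equation}
Consider the matrix indexed by ordered adjacent pairs whose entry from $(a,b)$ to $(b,c)$ is
$|H_{bc}m_{c\to b}|^2$ for $c\ne a$, all other entries being zero. We call the solution
\emph{square-summable} if this matrix has spectral radius less than one.

\begin{corollary}\label{cor:scalar}
Let $H_n$ be an admissible sequence of lifts of a fixed matrix $H_0$ to $n$-fold covers of its graph.
If $H_0$ has a square-summable scalar solution, then
$n^{-1}\log|\det H_n^\theta|\to\log|Z_{\rm BP}(H_0)|$ in probability.
\end{corollary}

The lifted solution solves Eq.~(\ref{scalar}) for $H_n^\theta$, with first term $Z_{\rm BP}(H_0)^n$.
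So in this case the whole loop correction of \cite{CC} has modulus $e^{o(n)}$.

\section{Zero Modes, Spreading and Currents}
\label{sec:sv}

This Section proves Theorem \ref{thm:sv}. Section \ref{sub:sub} shows that every large principal
submatrix has few small singular values. Section \ref{sub:spread} uses this to spread an approximate
zero mode over almost all nodes. Section \ref{sub:cur} obtains a contradiction from the current
between a left and a right mode.

We write $T=H^\theta$ and $\Lambda=(d+1)K$, so that $\|T\|\le\Lambda$. The submatrix with rows $B$
and columns $R$ is $T_{BR}$, and vector norms are Euclidean. Constants $c,C,C_1,\dots$ depend only on
$\alpha$, $D$ and (A1)--(A4). We assume that $N$ is large. All the assumptions also hold for the
transpose $T^{\sf T}$; for (A2), replace $R$ by its complement. Note that $h\le d$, and put
\begin{equation}
\nu=\frac h{2d},\qquad \beta=\frac{\nu}{4d+4},\qquad \omega=\frac{h\beta}{2d}.
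\end{equation}

By (A2) the graph is connected. A spanning tree has an edge whose removal leaves two parts with at
least $(N-1)/d$ nodes each. At most $|E|-N+2$ edges of the graph cross this cut. Hence (A2) gives
$|E|-N+2\ge h(N-1)/d$, and so
\begin{equation}
|E|\ge(1+\nu)N .
\label{edges}
\end{equation}

\subsection{Principal Submatrices}
\label{sub:sub}

The set $R$ below will be a level set of a random vector, so the estimate must hold for all $R$ at
once. For self-adjoint operators on trees, eigenvalues of positive density are known to come from
finite subtrees \cite{Sal,BGM}. We need a version of this fact without self-adjointness.

\begin{lemma}\label{lem:sub}
For every $\varepsilon>0$ there are $\eta>0$ and $M$ with the following property. For all
$H\in\mathcal H$, all $\theta$, and all $R$ with $|R|\ge M$, the matrix $T_{RR}$ has at most
$\varepsilon|R|$ singular values in $[0,\eta]$.
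\end{lemma}

\pf Otherwise there is a sequence of such submatrices, with $|R_n|\to\infty$, each having more than
$\varepsilon|R_n|$ singular values in $[0,1/n]$. Root their weighted graphs uniformly and pass to a
locally convergent subsequence. By (A3) the limit is a random rooted tree, with root $o$ and a bounded
operator $A$. On each edge at least one of $A_{ab},A_{ba}$ is nonzero, by (A1). Phases can be removed
on a finite tree by a diagonal unitary conjugation. Thus (A4) shows that almost surely
\begin{equation}
\det A_{\mathcal C\mathcal C}\ne0\quad\text{for every finite subtree }\mathcal C.
\label{nores}
\end{equation}

We use two standard properties of local limits \cite{AL}. The first is the mass transport principle:
for an isomorphism-invariant nonnegative transport, the expected masses sent and received by $o$ are
equal. The second is that $X\mapsto\EE\langle\delta_o,X\delta_o\rangle$ is a finite trace on the von
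Neumann algebra of equivariant operators. Let $\dim$ denote the trace of the projection onto an
equivariant subspace. Moments of $A^*A$ are local, so the singular value distributions converge
weakly. It follows that $\dim\ker A\ge\varepsilon$.

For an equivariant set $S$ of nodes, let $A_S$ be the compression of $A$ to $\ell^2(S)$. Polar
decomposition and complex conjugation give $\dim\ker A_S=\dim\ker A_S^{\sf T}$. Let $\mathcal S$ be the
collection of sets $S$ for which this dimension is at least $\varepsilon$. For $S'\subset S$ we have
$\ker A_S\cap\ell^2(S')\subset\ker A_{S'}$, and therefore
\[
\dim\ker A_{S'}\ge\dim\ker A_S-\PP(o\in S\setminus S').
\]
Thus $\mathcal S$ is closed under decreasing countable intersections. Choose $S_{j+1}\subset S_j$ in
$\mathcal S$ so that $\PP(o\in S_{j+1})$ is within $1/j$ of its infimum over such choices. Then
$S=\bigcap_jS_j$ is minimal in $\mathcal S$ up to null sets, and $\PP(o\in S)\ge\varepsilon$.

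The union of the supports of the vectors in $\ker A_S$ belongs to $\mathcal S$. So does the
corresponding union for $\ker A_S^{\sf T}$. By minimality both equal $S$. Since $S$ is countable, each
of the two kernels contains a vector that vanishes nowhere on $S$.

Take any $\phi\in\ker A_S$, any $\psi\in\ker A_S^{\sf T}$, and an edge $\{a,b\}$ in $S$. Sum the
identity $\psi_v(A_S\phi)_v-(A_S^{\sf T}\psi)_v\phi_v=0$ over the nodes $v\in S$ on the $a$-side of this
edge. The sum converges absolutely, and all interior edges cancel. What remains is
\begin{equation}
\psi_aA_{ab}\phi_b=\psi_bA_{ba}\phi_a .
\label{green}
\end{equation}
Taking both vectors nowhere zero shows that $A_{ab}$ and $A_{ba}$ are both nonzero. Keeping $\psi$
nowhere zero, Eq.~(\ref{green}) now determines $\phi_b$ from $\phi_a$ for every $\phi\in\ker A_S$.
Hence on each component $\mathcal C$ of $S$ the kernel is spanned by a single unit vector
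$\phi^{\mathcal C}$, which vanishes nowhere on $\mathcal C$.

Let each node of $\mathcal C$ send mass $|\phi^{\mathcal C}_v|^2$ to each $v\in\mathcal C$. Every node
sends at most one unit, and $v$ receives $|\mathcal C|\,|\phi^{\mathcal C}_v|^2$. By mass transport the
components are almost surely finite. This contradicts Eq.~(\ref{nores}). \done

Sets smaller than $M$ are handled by the phases.

\begin{lemma}\label{lem:small}
For every fixed $M$ there is $C$ such that, with probability at least $1-1/N$, all matrices $T_{RR}$
with $1\le|R|\le M$ have least singular value at least $N^{-C}$.
\end{lemma}

\pf It suffices to consider connected sets $R$, of which there are $O(N)$. For each of them,
$\det T_{RR}$ is a trigonometric polynomial in at most $M^2$ angles, of degree at most one in each.
By (A4) its value at $\theta=0$, and hence one of its coefficients, is bounded away from zero. Apply
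Eq.~(\ref{smallball}) of Appendix \ref{app:trig} with $u$ a sufficiently negative power of $N$, and
take a union bound. The least singular value is at least $|\det T_{RR}|/\Lambda^{|R|-1}$. \done

\subsection{Spreading of Approximate Zero Modes}
\label{sub:spread}

Fix $\gamma\in(0,1]$ with $\log(1+\gamma)\le\frac\alpha2\log(1+\omega)$. Take $\eta$ and $M$ from
Lemma \ref{lem:sub} with $\varepsilon=\gamma\omega/32$. For a vector $\phi$, write
$R_\phi(\tau)=\{a:|\phi_a|>\tau\}$.

The next lemma is a net argument of the kind used for delocalization \cite{RV}. Growth of level sets
by expansion also appears in \cite{SSS}. Here Lemma \ref{lem:sub} makes the dimension of the net an
arbitrarily small fraction of the number of independent boundary phases. This is why $\gamma$ can be
small while $\omega$ stays fixed.

\begin{lemma}\label{lem:spread}
There are $c,C$ with the following property. Fix an integer $r\in[M,(1-\beta)N]$ and a number
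$0<\tau\le c(r/N)^C$, and put $\tau'=\tau^{1+\gamma}$. With probability at least $1-1/N$, every vector
$\phi$ with
\[
\|\phi\|\le4\sqrt N,\qquad\|T\phi\|\le\tau'\sqrt r,\qquad|R_\phi(\tau)|\ge r
\]
satisfies $|R_\phi(\tau')|\ge(1+\omega)r$.
\end{lemma}

\pf Suppose that $\phi$ is a counterexample. Put $R=R_\phi(\tau')$ and choose
$R_0\subset R_\phi(\tau)$ of size $r$. Then $R_0\subset R$ and $|R|<(1+\omega)r\le2r$. There are at most
$(2eN/r)^{2r}$ possible pairs $(R_0,R)$. We fix one pair and bound the probability that it arises.

By (A2), at least $h\beta r=2d\omega r$ nonzero entries have their column in $R_0$ and their row
outside $R_0$. They occupy at least $2\omega r$ rows, and fewer than $\omega r$ of these rows lie in
$R$. We can therefore fix a set $B$ of $\lceil\omega r\rceil$ rows outside $R$, and for each $b\in B$ a
node $a(b)\in R_0$ with $|H_{b,a(b)}|\ge1/K$. Condition on all angles except those of the edges
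$\{b,a(b)\}$. The matrix $T_{RR}$ is now fixed, and the rows of $T_{BR}$ are independent.

Let $v$ be the restriction of $\phi$ to $R$. The rows in $R\cup B$ involve at most $3(d+1)r$ columns,
and $|\phi_a|\le\tau'$ outside $R$. Thus
\[
\|T_{RR}v\|+\|T_{BR}v\|\le C\tau'\sqrt r .
\]
Let $W$ be the span of the right singular vectors of $T_{RR}$ with singular values at most $\eta$. By
Lemma \ref{lem:sub}, its real dimension is at most $4\varepsilon r$. The distance from $v$ to $W$ is at
most $C\tau'\sqrt r/\eta$. The ball of radius $4\sqrt N$ in $W$ has a net of mesh $\tau'\sqrt r$ with at
most $(9\sqrt{N/r}/\tau')^{4\varepsilon r}$ points. Some point $w$ of this net satisfies
\begin{equation}
\|v-w\|\le C_1\tau'\sqrt r,\qquad\|T_{BR}w\|\le C_1\tau'\sqrt r .
\label{net}
\end{equation}

By the first inequality, $|w_a|<\tau/2$ for at most $4C_1^2\tau^{2\gamma}r$ nodes $a\in R_0$. Each node
equals $a(b)$ for at most $d$ rows $b$. For small $c$, this affects at most $|B|/4$ rows. Put
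$C_2=2C_1/\sqrt\omega$. By the second inequality, at most $|B|/4$ rows have
$|(T_{BR}w)_b|>C_2\tau'$. So at least half of the rows $b\in B$ satisfy
\begin{equation}
|w_{a(b)}|\ge\tau/2\quad\text{and}\quad|(T_{BR}w)_b|\le C_2\tau' .
\label{row}
\end{equation}

Fix a net point $w$ and a row satisfying the first condition in Eq.~(\ref{row}). Then
$(T_{BR}w)_b=xe^{i\theta_{b,a(b)}}+y$, where $x,y$ are fixed and $|x|\ge\tau/(2K)$. The second condition
has probability at most $C_3\tau^\gamma$, which is less than one for small $c$. A union bound over
pairs of sets, net points and subsets of $B$ bounds the probability of a counterexample by
\[
\Big(\frac{2eN}r\Big)^{2r}\Big(\frac{9\sqrt{N/r}}{\tau^2}\Big)^{4\varepsilon r}
2^r\,(C_3\tau^\gamma)^{\omega r/2}
\le\Big[C_4\,(N/r)^3\,\tau^{\gamma\omega/4}\Big]^r .
\]
Here we used $\tau'\ge\tau^2$ and $8\varepsilon=\gamma\omega/4$. Choose $c,C$ so that the bracket is at
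most $r/(eN)$. Finally, $(r/eN)^r\le1/N$ for $1\le r\le N$. \done

\subsection{Currents and the Proof of Theorem \ref{thm:sv}}
\label{sub:cur}

For an edge $e=\{a,b\}$, put $J_e=-i\,\partial T/\partial\theta_{ab}$. The current between two vectors
is
\begin{equation}
\psi^{\sf T}J_e\phi=\psi_aT_{ab}\phi_b-\psi_bT_{ba}\phi_a .
\label{current}
\end{equation}
Erd\H{o}s and Hasler \cite{EH} used lower bounds on currents to prove Wegner estimates for
self-adjoint operators in a random magnetic field. In our setting the relevant current joins left and
right singular vectors.

\begin{lemma}\label{lem:cur}
Let $0<t<1$. Let $P_t$ and $Q_t$ be the spectral projections of $T^*T$ and $TT^*$ on $[0,t^2]$. For
every edge $e$,
\[
\PP\big\{\|Q_tJ_eP_t\|_{\rm HS}>\sqrt t\,\big\}\le Ct^{1/4},
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm.
\end{lemma}

\pf Condition on the other angles and regard $\zeta=\theta_{ab}$ as a complex variable. Let $F(\zeta)$
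be the vector of all $N\times N$ minors of the $N\times2N$ matrix $(T,\ tI)$. Only two entries depend on
$\zeta$, so $F=F_{-1}e^{-i\zeta}+F_0+F_1e^{i\zeta}$. The Cauchy--Binet formula gives
$\|F\|^2=\det(TT^*+t^2)$. Apply $\partial_\zeta\partial_{\bar\zeta}$ to the logarithm of both sides, and
use $I-T^*(TT^*+t^2)^{-1}T=t^2(T^*T+t^2)^{-1}$. For real $\zeta$ this gives
\[
\frac{\|F'\|^2}{\|F\|^2}-\frac{|\langle F,F'\rangle|^2}{\|F\|^4}
=t^2\tr\big[(TT^*+t^2)^{-1}J_e(T^*T+t^2)^{-1}J_e^*\big]
\ge\frac{\|Q_tJ_eP_t\|_{\rm HS}^2}{4t^2}.
\]
The event in the lemma therefore implies $\|F'\|>\|F\|/(2\sqrt t)$. Now apply Eq.~(\ref{logder}) of
Appendix \ref{app:trig}. \done

Small currents on most edges would constrain the gauge field. The next lemma says that these
constraints cannot all be met.

\begin{lemma}\label{lem:frust}
There is $\kappa\in(0,1/2)$ such that the following holds with probability at least $1-e^{-N}$. For
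every choice of real numbers $\chi_a$, fewer than $(1+\nu/2)N$ edges satisfy $H_{ab}H_{ba}\ne0$ and
\begin{equation}
\operatorname{dist}\big(2\theta_{ab}+\arg(H_{ab}/H_{ba})+\chi_b-\chi_a,\ 2\pi\mathbb Z\big)\le2\kappa .
\label{flat}
\end{equation}
\end{lemma}

\pf Round each $\chi_a$ modulo $2\pi$ to a grid of mesh $\kappa$. This leaves at most $(7/\kappa)^N$
choices and replaces $2\kappa$ by $4\kappa$ in Eq.~(\ref{flat}). For a fixed choice, the edges satisfy
the condition independently, each with probability at most $8D\kappa$. The failure probability is at
most $(7/\kappa)^N2^{dN}(8D\kappa)^{(1+\nu/2)N}$, which is below $e^{-N}$ for small $\kappa$. \done

\noindent\emph{Proof of Theorem \ref{thm:sv}.} Let $k\le N$ be a power of two, and put
\[
t=\exp\big(-\tfrac\lambda2(N/k)^\alpha\big).
\]
We define an event on which $s_k>t$ for all such $k$. This suffices, because every index lies within a
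factor of two above a power of two.

\emph{The scales.} Put $r_0=\max(M,\lceil k/4\rceil)$ and $\tau_0=c_0(k/N)^{C_0}$. We take $C_0$ large
and then $c_0$ small, both independent of $\lambda$. Define
\[
r_{j+1}=\lceil(1+\omega)r_j\rceil,\qquad\tau_{j+1}=\tau_j^{1+\gamma},
\]
and stop at the first index $j_*$ with $r_{j_*}>(1-\beta)N$. Since $r_j\ge k/4$, Lemma
\ref{lem:spread} applies to $(r_j,\tau_j)$ for all $j<j_*$. We have
$j_*\le1+\log(4N/k)/\log(1+\omega)$. By the choice of $\gamma$, the final threshold
$\tau_*=\tau_{j_*}$ satisfies
\begin{equation}
\log(1/\tau_*)\le2(4N/k)^{\alpha/2}\log(1/\tau_0)\le C(N/k)^\alpha .
\end{equation}
So we may choose $\lambda_0$ such that, for $\lambda\ge\lambda_0$,
\begin{equation}
8t\le\tau_*,\qquad t^{1/4}\le\kappa\tau_*^2/K,\qquad d\sqrt t\le\beta/10 .
\label{tsmall}
\end{equation}

\emph{The event.} We require the conclusions of Lemmas \ref{lem:small} and \ref{lem:frust}. We also
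require the conclusion of Lemma \ref{lem:spread}, for both $T$ and $T^{\sf T}$, at all the
$O(\log^2N)$ scales just defined. These requirements do not depend on $\lambda$ and fail with
probability $o(1)$.

For each $k$ we require in addition that at most $\beta N$ edges have
$\|Q_tJ_eP_t\|_{\rm HS}>\sqrt t$. We call these edges exceptional. By Lemma \ref{lem:cur} and Markov's
inequality, this fails with probability at most $Ct^{1/4}$. The sum over $k$ is at most
$Ce^{-\lambda/8}$. Fix a gauge field that meets all the requirements, and suppose that $s_k\le t$.

\emph{Two modes.} Choose $k$-dimensional subspaces of the ranges of $P_t$ and $Q_t$. Let $\phi$ and
$\bar\psi$ be independent standard complex Gaussian vectors in them. The variances $\EE|\phi_a|^2$ lie
in $[0,1]$ and sum to $k$, so at least $k/2$ of them are at least $k/(2N)$. For each such coordinate,
$|\phi_a|^2\le k/(200N)$ has probability at most $1/100$. By Markov's inequality, with probability at
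least $0.9$,
\begin{equation}
\|\phi\|\le4\sqrt k,\qquad\big|R_\phi\big(\sqrt{k/(200N)}\,\big)\big|\ge k/4 .
\label{start}
\end{equation}
The same holds for $\psi$.

On a non-exceptional edge, $\EE|\psi^{\sf T}J_e\phi|^2\le t$. The expected number of such edges with
$|\psi^{\sf T}J_e\phi|>t^{1/4}$ is therefore at most $dN\sqrt t\le\beta N/10$. Hence we can fix $\phi$ and
$\psi$, both satisfying Eq.~(\ref{start}), such that
\begin{equation}
|\psi^{\sf T}J_e\phi|\le t^{1/4}\quad\text{on all but at most }2\beta N\text{ edges.}
\label{smallcur}
\end{equation}
By construction, $\|T\phi\|$ and $\|T^{\sf T}\psi\|$ are at most $4t\sqrt k\le\tau_*\sqrt{r_0}$.

\emph{Spreading.} We claim that $|R_\phi(\tau_0)|\ge r_0$. For $k\ge4M$ this follows from
Eq.~(\ref{start}). For $k<4M$, let $R$ index the $M$ largest coordinates of $\phi$, and let $x$ be the
largest modulus outside $R$. Lemma \ref{lem:small} and Eq.~(\ref{start}) give
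\[
N^{-C}(200N)^{-1/2}\le\|T_{RR}\phi_R\|\le4t\sqrt k+\Lambda\sqrt N\,x .
\]
In this range of $k$, the number $t$ is smaller than every power of $1/N$. Thus $x$ is at least a fixed
power of $1/N$, and the claim follows from the choice of $C_0$ and $c_0$.

Apply Lemma \ref{lem:spread} successively for $j=0,\dots,j_*-1$. It gives
$|R_\phi(\tau_*)|>(1-\beta)N$. The same argument gives $|R_\psi(\tau_*)|>(1-\beta)N$.

\emph{The contradiction.} Discard the edges that violate Eq.~(\ref{smallcur}) and the edges with an
endpoint outside $R_\phi(\tau_*)\cap R_\psi(\tau_*)$. At most $(2d+2)\beta N=\nu N/2$ edges are
discarded. By Eq.~(\ref{edges}), at least $(1+\nu/2)N$ remain.

On a remaining edge, one of the two terms in Eq.~(\ref{current}) has modulus at least $\tau_*^2/K$. By
Eq.~(\ref{tsmall}), their difference is at most $\kappa$ times this amount. So both terms are nonzero,
and their arguments differ by at most $2\kappa$. This is Eq.~(\ref{flat}) with
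$\chi_a=\arg(\phi_a/\psi_a)$, contrary to Lemma \ref{lem:frust}. \done

\section{Determinants and Spectra}
\label{sec:det}

Put $L_t=\sum_k\log(s_k^2+t^2)$, so that $L_0=\log|\det T|^2$. Let $\tilde H$ be the lift of $H$ to the
universal covering tree, and choose one lift $\tilde a$ of each node. Appendix \ref{app:bp} proves
\begin{equation}
\log Z_t(H)=\sum_a\big\langle\delta_{\tilde a},\log(\tilde H^*\tilde H+t^2)\,\delta_{\tilde a}\big\rangle .
\label{cover}
\end{equation}
Approximate $\log(x+t^2)$ uniformly on $[0,\Lambda^2]$ by a polynomial. A diagonal entry of a fixed
polynomial in $T^*T$ depends only on a ball of fixed radius. If that ball is a tree, the entry is
independent of $\theta$ and equals the corresponding entry on the cover. By (A1) and (A3), only a
bounded number of these balls are not trees. Hence, for each fixed $t>0$,
\begin{equation}
L_t=\log Z_t(H)+o(N)\qquad\text{uniformly in $H$ and $\theta$.}
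\label{local}
\end{equation}

\noindent\emph{Proof of Theorem \ref{thm:det}.} Take $\alpha=1/(p+1)$, and let $\Omega_\lambda$ be the
event in Theorem \ref{thm:sv}, with $\lambda\ge1$. We bound $L_t-L_0=\sum_k\log(1+t^2/s_k^2)$ on this
event. A term with $s_k\ge\sqrt t$ is at most $t$. A term with $s_k<\sqrt t$ is at most
$3\lambda(N/k)^\alpha$, and it can occur only if $k/N<(2\lambda/\log(1/t))^{1/\alpha}$. Summation gives
\begin{equation}
0\le L_t-L_0\le N\epsilon_\lambda(t),\qquad\epsilon_\lambda(t)=C_\lambda(\log1/t)^{-p},\qquad0<t\le1/2 .
\label{err}
\end{equation}

Fix $\lambda_1$ so that $\Omega_{\lambda_1}$ is nonempty for large $N$. Evaluate
Eqs.~(\ref{local},\ref{err}) at one of its points. For fixed $0<t'<t$, this gives the deterministic
bound
\[
\log Z_t-\log Z_{t'}\le N\epsilon_{\lambda_1}(t)+o(N).
\]
Now take any large $\lambda$, and choose $t'<t$ with $\epsilon_\lambda(t')\le\epsilon_{\lambda_1}(t)$. On
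$\Omega_\lambda$ we obtain
\[
\log Z_t+o(N)\ge L_0\ge\log Z_{t'}-N\epsilon_\lambda(t')-o(N)\ge\log Z_t-2N\epsilon_{\lambda_1}(t)-o(N).
\]
Since $\lambda$ is arbitrary, the theorem follows with $C=3C_{\lambda_1}$. \done

\noindent\emph{Proof of Corollary \ref{cor:spec}.} Let $\sigma_z$ be the expected spectral measure of
$|H_\infty-z|$ at the root. The same polynomial approximation gives
\[
N_n^{-1}\log Z_t(H_n-z)\longrightarrow\int\log(s^2+t^2)\,d\sigma_z(s).
\]
By monotone convergence, $U(z)=\int\log s\,d\sigma_z(s)$. This is the logarithmic potential of the
Brown measure of $H_\infty$. For $z$ outside a countable set the family $H_n-z$ is admissible, so
Theorem \ref{thm:det} gives the first assertion.

The second assertion is Girko's criterion \cite{BC}. For random matrices of uniformly bounded norm,
convergence in probability of the logarithmic potentials, for almost every $z$, to the potential of a
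probability measure implies weak convergence in probability to that measure. \done

\noindent\emph{Proof of Corollary \ref{cor:scalar}.} The BP iteration commutes with lifting, so
$Z_t(H_n)=Z_t(H_0)^n$. Appendix \ref{app:scalar} shows that $Z_t(H_0)\to|Z_{\rm BP}(H_0)|^2$ as
$t\downarrow0$. Apply Theorem \ref{thm:det}. \done

As an example, take any sequence of $2q$-regular expanders whose girth tends to infinity, such as
those of \cite{LPS}. Orient the edges so that each node has $q$ incoming and $q$ outgoing edges, and
let $A_n$ be the oriented adjacency matrix. Corollary \ref{cor:spec} applies to
$H_n=xA_n+yA_n^{\sf T}$ for all complex $(x,y)\ne(0,0)$. The limiting law in the gauge field is the
Brown measure of $\sum_{j=1}^q(xu_j+yu_j^*)$, where the $u_j$ are free Haar unitaries. Regular graphs
with such asymmetric hopping were studied by the cavity method in \cite{NM}.

For $(x,y)=(1,0)$ the law is the oriented Kesten--McKay law \cite{BC}, with density
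$q^2(q-1)/[\pi(q^2-|z|^2)^2]$ on $|z|<\sqrt q$. In this special case, with uniform phases,
$\EE|\det(H_n^\theta-z)|^2$ is a permanent, as in \cite{HS}. That description is lost when $xy\ne0$.

\section{Summary and Conclusions}
\label{sec:summary}

Under (A1)--(A4), and in a random gauge field with bounded densities, the regularized BP value gives
the exponential order of the determinant. Three features of the result deserve emphasis.
\begin{itemize}
\item The matrix can be indefinite, complex and non-symmetric. In Corollary \ref{cor:spec} the
parameter $z$ can lie inside the limiting spectrum.

\item The randomness preserves the graph, the moduli of all entries, and all products $H_{ab}H_{ba}$.
The angles may be uniform on any fixed interval $[-\delta,\delta]$. By a diagonal argument, the
eigenvalue limit in Corollary \ref{cor:spec} also holds for some sequence $\delta_n\to0$. The
perturbation then tends to zero in operator norm.

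\item Expansion cannot simply be omitted. On a path, take $H_{a,a+1}=1$, $H_{a+1,a}=0$ and $H_{aa}=z$
with $0<|z|<1$. Conditions (A1), (A3) and (A4) hold, and $\det H^\theta=z^N$. But $N^{-1}\log Z_t$ tends
to $\int_0^{2\pi}\log(|z+e^{ix}|^2+t^2)\,dx/2\pi$, which is nonnegative for every $t>0$.
\end{itemize}

We have not treated the zero field, or random signs in place of phases. Our probability estimates use
continuous angles in an essential way. It would also be interesting to have a statement at finite
size. For uniform phases, we do not know whether
$\EE|\det H^\theta|^2\ge\lim_{t\downarrow0}Z_t(H)$ holds for every square matrix. Such an inequality
would be a counterpart, for coherent complex weights, of the Bethe lower bound on the permanent.

\begin{thebibliography}{99}

\bibitem{CC} V. Y. Chernyak and M. Chertkov, \emph{Fermions and loops on graphs. I. Loop calculus for
determinant}, J. Stat. Mech. (2008); arXiv:0809.3479.

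\bibitem{MJW} D. Malioutov, J. Johnson and A. Willsky, \emph{Walk-sums and belief propagation in
Gaussian graphical models}, J. Mach. Learn. Res. {\bf 7}, 2031 (2006).

\bibitem{JCC} J. K. Johnson, V. Y. Chernyak and M. Chertkov, \emph{Orbit-product representation and
correction of Gaussian belief propagation}, ICML (2009); arXiv:0904.3769.

\bibitem{Wat} Y. Watanabe, \emph{Gaussian belief propagation and periodic Jacobi matrices on trees:
spectral curve, antibound poles, and fixed points}, arXiv:2611.29381.

\bibitem{RP} T. Rogers and I. P\'erez Castillo, \emph{Cavity approach to the spectral density of
non-Hermitian sparse matrices}, Phys. Rev. E {\bf 79}, 012101 (2009).

\bibitem{NM} I. Neri and F. L. Metz, \emph{Spectra of sparse non-Hermitian random matrices: an
analytical solution}, Phys. Rev. Lett. {\bf 109}, 030602 (2012).

\bibitem{SSS} A. Sah, J. Sahasrabudhe and M. Sawhney, \emph{The limiting spectral law for sparse iid
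matrices}, arXiv:2310.17635.

\bibitem{HS} Y. Han and Z. Song, \emph{A new second-moment method for spectral measures of
inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.

\bibitem{Han} Y. Han, \emph{Brown measure convergence for the spectrum of polynomials in Ginibre
matrices}, arXiv:2606.01664.

\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, \emph{Brown measures and
spectral convergence for arbitrary GUE polynomials}, arXiv:2611.12785.

\bibitem{Sal} J. Salez, \emph{Spectral atoms of unimodular random trees}, J. Eur. Math. Soc.
{\bf 22}, 345 (2020).

\bibitem{BGM} J. Banks, J. Garza-Vargas and S. Mukherjee, \emph{Point spectrum of periodic operators on
universal covering trees}, arXiv:2008.03318.

\bibitem{AL} D. Aldous and R. Lyons, \emph{Processes on unimodular random networks}, Electron. J.
Probab. {\bf 12}, 1454 (2007), Sections 2 and 5.

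\bibitem{RV} M. Rudelson and R. Vershynin, \emph{No-gaps delocalization for general random matrices},
Geom. Funct. Anal. {\bf 26}, 1716 (2016).

\bibitem{EH} L. Erd\H{o}s and D. Hasler, \emph{Wegner estimate and Anderson localization for random
magnetic fields}, Commun. Math. Phys. {\bf 309}, 507 (2012).

\bibitem{BC} C. Bordenave and D. Chafa\"{\i}, \emph{Around the circular law}, Probab. Surv. {\bf 9}, 1
(2012).

\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, \emph{Ramanujan graphs}, Combinatorica {\bf 8},
261 (1988).

\bibitem{BBGSS} J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, \emph{A useful formula for
periodic Jacobi matrices on trees}, arXiv:2309.00437.

\bibitem{AFH} O. Angel, J. Friedman and S. Hoory, \emph{The non-backtracking spectrum of the universal
cover of a graph}, arXiv:0712.0192.

\bibitem{FK} B. Fuglede and R. V. Kadison, \emph{Determinant theory in finite factors}, Ann. Math.
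{\bf 55}, 520 (1952).

\end{thebibliography}

\appendix

\section{Trigonometric Polynomials}
\label{app:trig}

Let $f(\theta)=f_{-1}e^{-i\theta}+f_0+f_1e^{i\theta}$ be nonzero, and let $|f|_*$ be the largest modulus
of a coefficient. Factor $e^{i\theta}f=b\prod_j(e^{i\theta}-z_j)$, with at most two factors. Then
$|b|\prod_j\max(1,|z_j|)\ge|f|_*/2$. Also,
\[
|e^{i\theta}-z_j|\ge\tfrac12\max(1,|z_j|)\,|e^{i\theta}-e^{i\arg z_j}| .
\]
Thus $|f(\theta)|\le u|f|_*$ confines $\theta$ to at most two arcs of length $O(\sqrt u)$. This event
has probability at most $C\sqrt u$.

Now let $f$ depend on $n$ independent angles, with degree at most one in each. Expand in the last
angle, and apply induction to the coefficient polynomial that contains the largest coefficient of
$f$. For $0<u<1$ this gives
\begin{equation}
\PP\{|f|\le u^n|f|_*\}\le Cn\sqrt u .
\label{smallball}
\end{equation}

Finally, let $F=F_{-1}e^{-i\theta}+F_0+F_1e^{i\theta}$ be nonzero and vector-valued, and let $F_j$ be its
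coefficient of largest norm. Then $\|F'\|\le2\|F_j\|$. The scalar polynomial
$\langle F_j,F\rangle/\|F_j\|$ has a coefficient equal to $\|F_j\|$, and its modulus is at most $\|F\|$.
Hence
\begin{equation}
\PP\{\|F'\|>x\|F\|\}\le Cx^{-1/2}.
\label{logder}
\end{equation}

\section{Doubled BP on the Universal Cover}
\label{app:bp}

The content of this Appendix is standard; the scalar form of Eq.~(\ref{cover}) appears in
\cite{JCC,BBGSS}. On any subtree of the cover, the doubled operator has the form $t+iS$, with $S$
self-adjoint and $\|S\|\le\Lambda$. By Schur complementation, each iterate of Eq.~(\ref{bp}) is the root
block of $(t+iS)^{-1}$ on a branch truncated at the corresponding depth. The function $(t+ix)^{-1}$ has
polynomial approximations on $[-\Lambda,\Lambda]$ whose errors decay geometrically in the degree. A
polynomial sees only a bounded depth. So the iterates converge geometrically to the root blocks for
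the full branches.

The block of the inverse on the whole tree is
$g_a=(\mathsf H_a+\sum_{c\sim a}\mathsf H_{ac}g_{c\to a}\mathsf H_{ac}^*)^{-1}$. The edge determinant in
Eq.~(\ref{Zt}) is symmetric in $a,b$, and it equals $\det g_{a\to b}/\det g_a\ne0$. Under a variation
$\delta g_{b\to a}$ at the solution, the logarithms of the node factor at $a$ and of this edge factor
both change by $\tr(g_a\mathsf H_{ab}\,\delta g_{b\to a}\,\mathsf H_{ab}^*)$. Thus Eq.~(\ref{Zt}) is
stationary in the messages, and
\[
\frac d{dt}\log Z_t=\sum_a\tr g_a
=t\sum_a\Big[(\tilde H\tilde H^*+t^2)^{-1}+(\tilde H^*\tilde H+t^2)^{-1}\Big]_{\tilde a\tilde a}.
\]
The sum of diagonal entries over the chosen lifts is a trace on operators that commute with deck
transformations. The two terms therefore contribute equally, and the two sides of Eq.~(\ref{cover})
have the same derivative. Both sides equal $2N\log t+o(1)$ as $t\to\infty$. This proves
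Eq.~(\ref{cover}), and with it the positivity of $Z_t$.

\section{Reduction to a Scalar Solution}
\label{app:scalar}

Let $H$ have a square-summable scalar solution. Write $\Delta$ for the Fuglede--Kadison determinant on
the cover, with the trace summed over a fundamental domain. By Eq.~(\ref{cover}),
$Z_t(H)\to\Delta(\tilde H)^2$ as $t\downarrow0$. The determinant $\Delta$ is multiplicative \cite{FK},
and block elimination gives $\Delta(I-XY)=\Delta(I-YX)$. We follow the non-backtracking factorization
of \cite{JCC}, together with a weighted form of the spectral radius bound of \cite{AFH}.

Put $\rho_{bc}=-H_{bc}m_{c\to b}$. For functions $f$ on directed edges and $v$ on nodes of the cover,
define
\[
(Xf)(b)=\sum_{c\sim b}\rho_{bc}f(b,c),\qquad(Yv)(a,b)=v(b),\qquad(Vf)(a,b)=\rho_{ba}f(b,a).
\]
Then $\mathcal B=YX-V$ is the non-backtracking operator with weights $\rho$. On each edge, $I+V$ is a
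$2\times2$ block with determinant $1-u_{ab}$ and inverse $(I-V)/(1-u_{ab})$. Equation (\ref{scalar})
gives $m_a=m_{a\to b}/(1-u_{ab})$, and hence $I-X(I+V)^{-1}Y=\tilde H\operatorname{diag}(m_a)$.
Consequently,
\begin{equation}
\Delta(I-\mathcal B)=\Delta(\tilde H)/|Z_{\rm BP}(H)| .
\end{equation}

It remains to show that the left side equals one. If the cover is finite, $\mathcal B$ is nilpotent and
this is clear. Otherwise fix an end of the tree. A non-backtracking path first moves toward this end
and then away from it. Split $\mathcal B=\mathcal B_++\mathcal B_0+\mathcal B_-$ into transitions that
continue toward the end, turn, and continue away from it.

The operator $\mathcal B_+$ has at most one nonzero entry in each row. Therefore $\|\mathcal B_+^j\|^2$
is the largest column sum of the squared moduli of the entries of $\mathcal B_+^j$. The same holds for
$\mathcal B_-$ with rows and columns exchanged. By square-summability,
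$\|\mathcal B_\pm^j\|\le C\vartheta^j$ for some $\vartheta<1$. A path turns at most once, so
$\|\mathcal B^j\|\le C(j+1)\vartheta^j$.

The series $\log(I-\mathcal B)=-\sum_{j\ge1}\mathcal B^j/j$ therefore converges in norm. Every term has
trace zero, because a tree has no closed non-backtracking walk. Hence $\Delta(I-\mathcal B)=1$, and
$\Delta(\tilde H)=|Z_{\rm BP}(H)|$.

\end{document}
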